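# On the Convergence of Unified Propagation and Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

The unified propagation and scaling algorithm of Teh and Welling was stated to converge to a local minimum or saddle point of the Bethe free energy whenever every hidden node is unclamped infinitely often. We give a short proof of this conclusion for finite models with positive potentials, under the extra assumption that at time $t$ no node waits more than $t^{o(1)}$ iterations to be unclamped. For almost all node potentials the extra assumption can be dropped. It cannot be dropped for all of them: a counterexample with positive potentials shows that the original statement is false.

## 1 Introduction

Belief propagation (BP) is exact on trees [1]. On graphs with cycles its fixed points are stationary points of the Bethe free energy [2], but it need not reach one. Unified propagation and scaling (UPS) [3] instead clamps enough marginals to break every cycle, minimizes the free energy over what remains, and repeats. The main result of [3], its Theorem 5, says that the beliefs converge to a local minimum or saddle point under every *fair* schedule, meaning one that unclamps each hidden node infinitely often. The reason offered is that the free energy decreases and the updates are fixed point equations. This gives convergence of the free energy, but not of the beliefs.

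**We do not prove that theorem as printed, because it is false.** For finite models with positive potentials we prove its whole conclusion in two cases. The first allows any such model and any schedule with waits $t^{o(1)}$, which includes the schedules used in [3]. The second allows any fair schedule and almost all node potentials.

We know of no complete earlier proof for UPS on graphs with cycles. Trees are treated in [3, 4]. For descent over overlapping blocks with bounded waits, stationarity of limit points is studied in [5]. The Łojasiewicz inequality [6] is the usual means of passing from limit points to a limit [7]. It has been applied to block methods with bounded [8] or random [9] waits, to mean field inference [10], and to a different Bethe minimizer [11], and we use it for the same purpose. The simplification lies in the part specific to UPS. A single inequality replaces the Lagrange multipliers, replicated graph and tree distributions of [3], and no result of that paper is assumed.

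Section 2 fixes notation and section 3 proves the inequality. Section 4 deduces convergence, with the short proof complete at the end of subsection 4.1. Section 5 gives the counterexample. Each theorem is proved by the derivation that precedes it.

## 2 Generalized Inference and UPS

Let $G$ be a finite graph in which node $i$ has $n_i$ neighbours $N(i)$ and a finite state space $X_i$. The potentials $\psi_i(x_i)$ and $\psi_{ij}(x_i,x_j)$ are positive.¹ Each node in a set $V$ has an observed distribution $\widehat o_i$, which may contain zeros. The other nodes form the hidden set $H$.

Beliefs $Q=\{b_{ij},b_i\}$ are *feasible* if they are probability distributions, $b_{ij}$ has marginals $b_i$ and $b_j$, and $b_i=\widehat o_i$ for $i\in V$. Write $KL(p\|q)=\sum p\log(p/q)$, whether or not $q$ is normalized. On feasible beliefs the Bethe free energy is

$$\mathcal F(Q)=\sum_i KL(b_i\|\psi_i)+\sum_{(ij)}KL(b_{ij}\|\psi_{ij}b_ib_j).\tag{1}$$

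For $S\subseteq H$, an *$S$-slice* is the set of feasible beliefs with prescribed values $b_i=\widehat c_i$ at all nodes $i\notin S$. Nodes in $S$ are called free and the others clamped.

**Algorithm UPS** *(Teh and Welling [3])*

1. Choose initial beliefs $Q^{(0)}$.
2. For $t=1,2,\ldots$, choose a set $S_t\subseteq H$ that induces a forest. Let $Q^{(t)}$ minimize $\mathcal F$ on the $S_t$-slice in which the clamped hidden nodes keep their beliefs from $Q^{(t-1)}$.

As in [3], the minimization is exact. The *wait* $w(t)$ is the least $w\ge1$ with $S_{t+1}\cup\dots\cup S_{t+w}=H$, so a schedule is fair exactly when all its waits are finite. A saddle point is a stationary point that is neither a local minimum nor a local maximum, all relative to the feasible set. The norm $\|\cdot\|$ is the largest absolute entry.

## 3 Minimizing over a Forest

Our plan is to write down the minimizer of a slice and then verify it. Fix an $S$-slice, where $S$ induces a forest. The propagation and scaling equations of [3], for normalized messages $M_{ji}(x_i)$, can be written as

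$$b_i\propto\psi_i\prod_{j\in N(i)}M_{ji}\quad(i\in S),\qquad b_i=\widehat c_i\quad(i\notin S),\tag{2}$$

$$M_{ji}(x_i)\propto\sum_{x_j}\psi_{ij}(x_i,x_j)\frac{b_j(x_j)}{M_{ij}(x_j)},\tag{3}$$

$$b_{ij}(x_i,x_j)\propto\psi_{ij}(x_i,x_j)\frac{b_i(x_i)\,b_j(x_j)}{M_{ji}(x_i)\,M_{ij}(x_j)}.\tag{4}$$

Choose $\kappa$ so that no potential varies by more than a factor $\kappa$. The normalized messages that vary by at most a factor $\kappa$ form a compact convex set. Substituting (2) into the right side of (3) maps this set continuously into itself, so Brouwer's theorem gives a solution. By (3), the table (4) has marginals $b_i$ and $b_j$. Hence $Q=\{b_{ij},b_i\}$ lies in the slice. Moreover

$$b_i\ge\kappa^{-n_i-1}/|X_i|\quad(i\in S),\qquad b_{ij}\ge\kappa^{-3}b_ib_j,\tag{5}$$

since (2) reweights the uniform distribution by $n_i+1$ such factors, and (4) reweights $b_ib_j$ by three.

Now take any $R=\{r_{ij},r_i\}$ in the slice. By (5) it vanishes wherever $Q$ does, so $D_i=KL(r_i\|b_i)$ and $D_{ij}=KL(r_{ij}\|b_{ij})$ are finite. Put $D=\sum_iD_i+\sum_{(ij)}(D_{ij}-D_i-D_j)$. By (1) and (4),

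$$\mathcal F(R)-D=\sum_i\mathbb E_{r_i}\log\frac{b_i}{\psi_i}+\sum_{(ij)}\mathbb E_{r_{ij}}\log\frac{b_{ij}}{\psi_{ij}b_ib_j}=\text{const}+\sum_i\mathbb E_{r_i}\log\frac{b_i}{\psi_i\prod_jM_{ji}}.$$

No term on the right depends on $R$: for $i\in S$ the integrand is constant, and for $i\notin S$ the distribution $r_i$ is fixed. Comparing with $R=Q$ gives $\mathcal F(R)-\mathcal F(Q)=D$.

Choose a root in each tree of $S$. Orient all edges that meet the tree away from its root, and orient the remaining edges arbitrarily. Each non-root node of $S$ has exactly one incoming edge, roots have none, and $D_j=0$ outside $S$. Therefore

$$D=\sum_{\text{roots }i}D_i+\sum_{i\to j}(D_{ij}-D_i).\tag{6}$$

Every term is nonnegative, because marginalizing cannot increase a divergence. Any $i\in S$ may serve as a root, so $D\ge D_i$ and $D\ge D_i+(D_{ij}-D_i)=D_{ij}$. For an edge that misses $S$, $D_{ij}$ is itself a term. Thus $D$ dominates every $D_i$ and $D_{ij}$. Pinsker's inequality $KL(p\|q)\ge2\|p-q\|^2$ now gives

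**Theorem 1** *Let the potentials be positive and let $S\subseteq H$ induce a forest. On every $S$-slice, (2)–(4) have a solution. Any solution $Q$ satisfies (5), and for all $R$ in the slice*

$$\mathcal F(R)-\mathcal F(Q)\ge\|R-Q\|^2.\tag{7}$$

In particular $Q$ is the unique minimizer, so every UPS iterate satisfies (2)–(5). The ingredients are familiar. Brouwer's theorem is a standard source of BP fixed points. The identity $\mathcal F(R)-\mathcal F(Q)=D$ combines reparameterization [12] with the Pythagorean identity for divergences [13], and charging node terms to edges as in (6) appears in [14].

## 4 Convergence of UPS

Fix a fair schedule. We may assume $H\neq\emptyset$, since otherwise one iteration reaches the global minimum. Delete the states with $\widehat o_i(x_i)=0$, on which all feasible beliefs vanish. Once every hidden node has been free, (5) keeps all entries of $Q^{(t)}$ above some $\delta>0$. The feasible beliefs with entries at least $\delta$ form a compact convex set on which $\mathcal F$ is analytic with Lipschitz gradient. From now on $t$ is large enough for $Q^{(t)}$ to lie in this set, and $c,C$ denote positive constants independent of time.

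The free energy decreases to a limit $\mathcal F_\infty$. Put $e_t=\mathcal F(Q^{(t)})-\mathcal F_\infty$. By (7) and the Cauchy–Schwarz inequality,

$$\|Q^{(s)}-Q^{(t)}\|^2\le(s-t)(e_t-e_s)\qquad(s\ge t).\tag{8}$$

For $A\subseteq H$, let $T_A$ be the space of directions that preserve the linear feasibility constraints and all node beliefs outside $A$. Let $\nabla_A\mathcal F$ be the orthogonal projection of the gradient onto $T_A$.

If $A\ne\emptyset$, the spaces $T_{\{i\}}$ with $i\in A$ span $T_A$. Indeed, given $d\in T_A$, the direction with entries $d_i(x_i)$ at node $i$, entries $d_i(x_i)/|X_j|$ on each edge $(ij)$, and zeros elsewhere lies in $T_{\{i\}}$. Subtracting these directions from $d$ leaves an element of $T_\emptyset$, which is contained in every $T_{\{i\}}$.

It follows that $\|\nabla_A\mathcal F\|\le C\sum_{i\in A}\|\nabla_{\{i\}}\mathcal F\|$. Also $\nabla_{\{i\}}\mathcal F(Q^{(s)})=0$ whenever $i\in S_s$. Since the gradient is Lipschitz,

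$$\|\nabla_A\mathcal F(Q^{(t)})\|\le C\max_{t\le s\le t'}\|Q^{(s)}-Q^{(t)}\|\qquad\text{if }\emptyset\ne A\subseteq S_{t+1}\cup\dots\cup S_{t'}.\tag{9}$$

Suppose next that the iterates converge to some $Q$. By (4) the normalized messages are continuous functions of the positive beliefs, so they converge too. Every hidden node is free infinitely often, so $Q$ satisfies (2)–(4) with $S=H$. By Theorem 1 it is then the strict minimizer of its $\{i\}$-slice for each $i\in H$. These slices span all feasible directions. So $Q$ is stationary, and it is not a local maximum unless it is the only feasible point. Thus **any limit is a local minimum or saddle point**, and only convergence remains to be proved.

### 4.1 Schedules with short waits

If the waits are bounded, (8) and (9) already show that every limit point is stationary. To get a single limit we use the Łojasiewicz inequality [6]: *if $f$ is real analytic near $a$, there are $\theta\in(0,1)$ and $C$ such that $|f-f(a)|^\theta\le C\|\nabla f\|$ near $a$.*

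The limit points of the run form a compact set on which $\mathcal F=\mathcal F_\infty$. Cover it by finitely many such neighbourhoods, and choose $\alpha\in(0,1)$ with $1+\alpha\ge2\theta$ for each of them. For large $t$ and $t'=t+w(t)$, inequalities (9) and (8) give

$$e_t^{1+\alpha}\le C\|\nabla_H\mathcal F(Q^{(t)})\|^2\le C'\,w(t)\,(e_t-e_{t'}).$$

If some $e_t$ is zero, the run is constant from then on by (8). Otherwise convexity of $x^{-\alpha}$ gives

$$e_{t'}^{-\alpha}-e_t^{-\alpha}\ge\alpha e_t^{-1-\alpha}(e_t-e_{t'})\ge c/w(t).$$

Put $\varepsilon=(1-\alpha)/4$, and assume $w(t)\le t^\varepsilon$ for large $t$. By time $n$, at least $cn^{1-\varepsilon}$ consecutive waits have elapsed, each raising $e^{-\alpha}$ by at least $cn^{-\varepsilon}$. Hence $e_n=O(n^{-(1-2\varepsilon)/\alpha})=O(n^{-1-\eta})$ for some $\eta>0$. By (8),

$$\max_{n\le s\le2n}\|Q^{(s)}-Q^{(n)}\|\le\sqrt{ne_n}=O(n^{-\eta/2}).$$

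This is summable over $n=2^k$, so the run is a Cauchy sequence, and we have

**Theorem 2** *Let the potentials be positive and let the schedule be fair with $w(t)=t^{o(1)}$. From any initial beliefs, $Q^{(t)}$ converges to a feasible local minimum or saddle point of $\mathcal F$. The limit satisfies (2)–(4) with $S=H$.*

This covers every periodic fair schedule. It also applies almost surely to independent, identically distributed sets $S_t$ that free each hidden node with positive probability, since then $w(t)=O(\log t)$ by the Borel–Cantelli lemma.

### 4.2 Arbitrary fair schedules

Call a model *regular* if, for every nonempty $A\subseteq H$, each $A$-slice contains only finitely many positive points with $\nabla_A\mathcal F=0$. We first show that fair runs converge in regular models, by an inductive form of Ostrowski's argument for sequences with vanishing steps [15].

An *$A$-stretch* is a time interval $[s,s']$ with $S_t\subseteq A$ for $s<t\le s'$. We claim that the displacement $\|Q^{(s')}-Q^{(s)}\|$ tends to zero as $s\to\infty$, uniformly over $A$-stretches. For $A=H$ this is the Cauchy property. For $A=\emptyset$ nothing moves, since the edge beliefs are already optimal.

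Suppose the claim holds for all proper subsets of $A$, but arbitrarily late $A$-stretches have displacement above some $\gamma>0$. Pass to a subsequence along which $Q^{(s)}\to Q$. Fix $\rho\in(0,\gamma)$, and let $t$ be the first time in the stretch with $\|Q^{(t)}-Q^{(s)}\|\ge\rho$. Single steps tend to zero by (8), so these $Q^{(t)}$ have a limit point $Q_\rho$ in the $A$-slice of $Q$, at distance exactly $\rho$ from $Q$.

The remainder $[t,s']$ has displacement at least $\gamma-\rho-o(1)$, so by induction it must free all of $A$. Let $t'$ be the first time by which it has done so. Then $[t,t'-1]$ is a stretch for a proper subset of $A$, and the right side of (9) tends to zero. Thus $\nabla_A\mathcal F(Q_\rho)=0$ for every $\rho\in(0,\gamma)$. This contradicts regularity and proves the claim.

It remains to show that almost every model is regular. Fix everything except the vector $p$ of hidden node potentials. We use four standard facts about semialgebraic sets [16, 17]:

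- Sets defined from polynomial inequalities by logical operations and quantifiers are semialgebraic.
- A semialgebraic set with empty interior has measure zero, and is finite if it lies in $\mathbb R$.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function on a nonempty open set is analytic and algebraic on some open box.

The derivative of $\mathcal F$ in a direction $d\in T_H$ is

$$\mathcal F'(Q)\,d=\sum_i\sum_{x_i}d_i\log\frac{b_i}{\psi_i}+\sum_{(ij)}\sum_{x_i,x_j}d_{ij}\log\frac{b_{ij}}{\psi_{ij}b_ib_j}.\tag{10}$$

The space $T_A$ has an integer basis, so exponentiating (10) shows that $\nabla_A\mathcal F=0$ is a semialgebraic condition on $(p,Q)$. A solution is determined by its node beliefs, because $\mathcal F$ is strictly convex in the edge beliefs. So if $p$ is not regular, some entry $b_i(x)$ with $i\in A$ takes a whole interval of values on the solutions in some $A$-slice.

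Suppose such $p$ have positive measure. Then one choice of $A,i,x$ serves on an open set of $p$. Select the slice, the interval and the solutions semialgebraically. On some open box of pairs $(p,z)$ we obtain an analytic, algebraic family of positive solutions $Q(p,z)$ with $b_i(x)=z$, whose node beliefs outside $A$ depend only on $p$.

Since $\partial_zQ\in T_A$, the free energy of $Q(p,z)$ is a function $\Phi(p)$ alone. Let $\partial$ denote differentiation in $\log\psi_i(x)$. Then $\partial\Phi=-z+\mathcal F'(Q)\,\partial Q$. Now fix $p$. As $z$ varies, $\partial Q$ changes only by elements of $T_A$, on which $\mathcal F'(Q)$ vanishes. So $\partial Q$ may be replaced by a constant direction, and (10) gives

$$z=\beta_0+\sum_k\beta_k\log g_k(z),$$

where the $\beta_k$ are constants and the $g_k$ are the entries of $Q(p,z)$. Hence $1=\sum_k\beta_kg_k'/g_k$. Continue this identity analytically towards $z=\infty$, avoiding the finitely many zeros and singularities. The Puiseux expansion of a nonzero algebraic function gives $g_k'/g_k=O(1/z)$, which is a contradiction. We have shown

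**Theorem 3** *Fix the graph, the state spaces, positive edge potentials and the observed distributions. For all positive node potentials outside a set of measure zero, every fair run of UPS converges to a feasible local minimum or saddle point of $\mathcal F$.*

## 5 A Counterexample

Coordinate descent is known to cycle on suitably designed functions [18]. Here the function must be a Bethe free energy. We build a magnet that can turn freely, and pull it alternately towards two perpendicular axes with forces that die out.

**The model.** There are no observed nodes, and every $\psi_i$ is the uniform distribution. Two hubs $u,v$ are each joined to the same 100 middle nodes. The state of each of these 102 *clock nodes* is an angle $\theta$, a multiple of $2\pi/128$, and the edges between them have potential $1+\frac12\cos(\theta-\theta')$.

For $k=1,2$, a node $a_k$ with state $(\tau,\tau')\in\{\pm1\}^2$ is joined to $u$ with potential $1+\frac12\tau\tau'f_k(\theta)$, where $f_1=\cos$ and $f_2=\sin$. Each $a_k$ also has two leaves with states $\sigma,\sigma'\in\{\pm1\}$, joined to it with potentials $1+\frac12\sigma\tau$ and $1+\frac12\sigma'\tau'$.

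Start with both hubs at angle $0$, middle beliefs proportional to $(1+\frac12\cos\theta)^2$, each $a_k$ uniform, each leaf with mean $\frac12$, and product beliefs on all edges. Then (1) gives

$$\mathcal F(Q^{(0)})=2\log128-100\log\tfrac98+\tfrac52\log\tfrac43+\log\tfrac{27}{16}\approx-0.83<0.\tag{11}$$

**The forces.** Suppose (2)–(4) hold with $a_k$ free and its two leaves clamped at a common mean $y_k\in(0,1)$. The message from $u$ to $a_k$ is proportional to $1+\mu\tau\tau'$ with $|\mu|\le\frac12$. Write the leaf beliefs, divided by their incoming messages, as multiples of $1+h\sigma$ and $1+h'\sigma'$, where $|h|,|h'|<1$. Up to normalization, the leaves send $1+h\tau/2$ and $1+h'\tau'/2$, and receive $1+\mu h'\sigma/4$ and $1+\mu h\sigma'/4$. With $Z=1+\mu hh'/4$, their means are

$$y_k=(h+\mu h'/4)/Z=(h'+\mu h/4)/Z.$$

So $h=h'$ and $\frac79\le h/y_k\le\frac97$. The message from $a_k$ to $u$ is proportional to

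$$1+\epsilon_kf_k(\theta),\qquad\epsilon_k=h^2/8,\tag{12}$$

and $\epsilon_k$ is within constant factors of $y_k^2$.

Under $b_{a_k}$, both $\tau$ and $\tau'$ have mean $h(1+\mu)/(2Z)$. If the next iteration frees only the two leaves of $a_k$, each leaf acquires half this mean. That multiplies $y_k$ by $(1+\mu)/(4+\mu)\in[\frac17,\frac13]$.

**The schedule.** A *sweep* consists of two iterations. The first clamps only $u$ and the four leaves, and the second clamps only $v$ and the four leaves. To *shrink* $y_k$, do a sweep and then free only the leaves of $a_k$. Every cycle passes through both hubs, so all these iterations are allowed. For $n=1,2,\ldots$, stage $n$ is as follows.

1. Shrink $y_1$ and $y_2$ once each.
2. If $n$ is odd, shrink $y_2$ until $y_2\le y_1/n$. If $n$ is even, shrink $y_1$ until $y_1\le y_2/n$.
3. Sweep until the beliefs are within $1/n$ of $R_n$, the limit that endless sweeping would reach.

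The limit $R_n$ exists by Theorem 2, with the leaves treated as observed, and it satisfies (2)–(4) with all other nodes free. Each stage is finite and frees every node, so the schedule is fair.

**The balance of torques.** We now apply at $R_n$ the usual argument from a symmetry to a conservation law. Equation (3) extends each message into a clock node to a trigonometric polynomial of degree at most one in a real angle. The product of the messages into such a node $i$ has degree at most $102<128$, so its derivative sums to zero over the 128 states. By (2), this says

$$\sum_{j\in N(i)}J_{ji}=0,\qquad\text{where }J_{ji}=\mathbb E_{b_i}\big[M_{ji}'/M_{ji}\big].$$

By (3) and (4), $J_{ji}=\mathbb E_{b_{ij}}[\partial_{\theta_i}\log\psi_{ij}]$. Between clock nodes $\psi_{ij}$ depends only on $\theta_i-\theta_j$, so $J_{ji}=-J_{ij}$. Summing over all clock nodes leaves $J_{a_1u}+J_{a_2u}=0$. By (12),

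$$\epsilon_1\,\mathbb E_{b_u}\frac{\sin\theta}{1+\epsilon_1\cos\theta}=\epsilon_2\,\mathbb E_{b_u}\frac{\cos\theta}{1+\epsilon_2\sin\theta}.\tag{13}$$

**The contradiction.** Suppose $Q^{(t)}\to Q$, so that also $R_n\to Q$. Both $\epsilon_k$ are positive and tend to zero. Moreover $\epsilon_2/\epsilon_1\to0$ along odd $n$, and $\epsilon_1/\epsilon_2\to0$ along even $n$. So (13) forces $\mathbb E_{b_u}\sin\theta=\mathbb E_{b_u}\cos\theta=0$ at $Q$. On every edge at $u$, the table $\psi_{uj}b_ub_j$ is then a probability distribution, and the corresponding term of (1) is nonnegative.

The other edges form three disjoint stars, with centres $v,a_1,a_2$. For such an edge, from a centre $i$ to a tip $j$,

$$KL(b_j\|\psi_j)+KL(b_{ij}\|\psi_{ij}b_ib_j)=KL(b_{ij}\|\psi_{ij}b_i\psi_j)\ge0,$$

because $\sum_{x_j}\psi_{ij}\psi_j=1$. The four remaining node terms are also nonnegative. Hence $\mathcal F(Q)\ge0$. Since $\mathcal F$ never increases, this contradicts (11), and we obtain

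**Theorem 4** *There is a finite model with positive potentials and no observed nodes, together with initial beliefs and a fair schedule, for which the UPS iterates do not converge. In particular, Theorem 5 of [3] is false as stated.*

## 6 Discussion

The convergence of UPS rests on the inequality (7) and the bounds (5), both of which come directly from the message equations. With positive potentials, the guarantee claimed in [3] holds for periodic fair schedules and, more generally, for waits $t^{o(1)}$. A fair run can fail only when longer waits are combined with exceptional node potentials.

Two questions remain. Theorem 4 refutes convergence of the beliefs, but does not decide whether every limit point of a fair run is stationary. Its model also uses non-binary variables. Watanabe [19] has shown, by a pole-order argument related in spirit to the end of subsection 4.2, that every finite Ising model has finitely many BP fixed points. If that result extends to clamped marginals, then all binary models with positive potentials are regular, and fairness alone suffices for them.

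## Footnotes

¹ Some such assumption is needed. Take a triangle of binary nodes with edge potentials $\mathbf 1[x_i=x_j]$ and exactly one nonuniform node potential. Where $\mathcal F$ is finite, it is a nonconstant affine function of the common belief. Clamping any node freezes that belief, so UPS stays at a nonstationary point.

## References

[1] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[2] J. S. Yedidia, W. Freeman, and Y. Weiss. Generalized belief propagation. In *Advances in Neural Information Processing Systems*, volume 13, 2000.

[3] Y. W. Teh and M. Welling. The unified propagation and scaling algorithm. In *Advances in Neural Information Processing Systems*, volume 14, 2001.

[4] I. Haasler, R. Singh, Q. Zhang, J. Karlsson, and Y. Chen. Multi-marginal optimal transport and probabilistic graphical models. arXiv:2006.14113, 2020.

[5] M. Razaviyayn, M. Hong, and Z.-Q. Luo. A unified convergence analysis of block successive minimization methods for nonsmooth optimization. arXiv:1209.2385, 2012.

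[6] S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, pages 87–89. CNRS, 1963.

[7] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16:531–547, 2005.

[8] Y. Xu and W. Yin. A globally convergent algorithm for nonconvex optimization based on block coordinate update. arXiv:1410.1386, 2014.

[9] W. Yang. Randomized block and parallel proximal linearization without mandatory sweeps. arXiv:2612.27491, 2026.

[10] P. Baqué, J.-H. Hours, F. Fleuret, and P. Fua. A provably convergent alternating minimization method for mean field inference. arXiv:1502.05832, 2015.

[11] Y. Khoo, T. Tang, and K.-C. Toh. A Bregman ADMM for Bethe variational problem. arXiv:2502.04613, 2025.

[12] M. J. Wainwright, T. S. Jaakkola, and A. S. Willsky. Tree-based reparameterization framework for analysis of sum-product and related algorithms. *IEEE Transactions on Information Theory*, 49:1120–1146, 2003.

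[13] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3:146–158, 1975.

[14] T. Heskes. On the uniqueness of loopy belief propagation fixed points. *Neural Computation*, 16:2379–2413, 2004.

[15] A. M. Ostrowski. *Solution of Equations and Systems of Equations*. Academic Press, second edition, 1966.

[16] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[17] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[18] M. J. D. Powell. On search directions for minimization algorithms. *Mathematical Programming*, 4:193–201, 1973.

[19] Y. Watanabe. Binary belief propagation fixed points: finiteness, rigidity, and topological complexity. arXiv:2611.11713, 2026.
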